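# Minimax Estimation of the Error Variance in Image Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise level of an imaging study determines how its voxels are weighted and tested. When each subject has its own piecewise smooth deviation from the mean, every new image brings a new unknown function, and it is unclear for how long new images keep helping. We determine the pointwise minimax rate for the error variance function in this model, up to logarithmic factors, in every dimension and for all degrees of smoothness, over a polynomial range of sample sizes. The rate is that for known means until the number of subjects $N$ reaches an explicit power of the number of voxels $V$, and then it stalls. Jumps contribute two terms that are absent for smooth means. One comes from isolated voxels. The other comes from sheets at most one voxel thick, and carries the exponent of quadratic functional estimation in one dimension less than that of the image. For planar images with Lipschitz pieces and constant variance, for example, the parametric rate is lost near $N=V^{4/5}$.

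## 1 Introduction

Imaging studies need an estimate of the noise level at each voxel. It sets the weights in a regression of images on covariates, and it separates measurement error from real differences between subjects. Zhang et al. (2020) write the image of subject $i$ as a covariate effect, plus an individual deviation $\alpha_i$, plus independent errors with variance $\sigma^2(s)$. Whereas Zhu et al. (2014) treat the deviations as random effects, Zhang et al. regard each $\alpha_i$ as a fixed function that is smooth apart from jumps along the faces of finitely many polytopes. This is an incidental parameter problem in the sense of Neyman and Scott (1948), since each subject supplies $V$ observations and one more unknown function. We ask for how long recruiting subjects improves the estimate of $\sigma^2$.

In dimension $D$ and with smoothness $P$, Corollary 3(b) of Zhang et al. (2020) bounds the root mean squared error over voxels by $V^{-P/(2P+D)}+N^{-1/2}$, up to logarithms. The benchmark for known means is $(NV)^{-P/(2P+D)}$. Closing this gap raises two difficulties. First, any bias in a single-image estimate survives averaging over subjects. Second, local differencing, which removes a smooth mean with very little bias, fails along jumps whose positions are unknown and differ between subjects. Three lines of research bear on the problem.

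The first concerns one image with a smooth mean. If the mean has smoothness $P$ and the variance has smoothness $R$, the minimax rate on a grid is $V^{-R/(2R+D)}+V^{-2P/D}$ (Wang et al., 2008; Cai et al., 2009). Random designs allow faster rates (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). These results exclude jumps.

The second constructs estimators of a constant variance that tolerate jumps in a sequence (Müller and Stadtmüller, 1999; Hao et al., 2021; Cunen and Hjort, 2026). There a jump has a single height. In an image, the height is an unknown function along a surface, and we will see that this changes the rate.

The third studies sparse means. If a fraction $\varepsilon$ of $m$ Gaussian observations have nonzero means, their variance is estimable at the rate $m^{-1/2}+\varepsilon$, up to a logarithm (Comminges et al., 2021; Kotekal and Gao, 2024). A polytope can isolate one voxel, and its faces can disturb a fraction $V^{-1/D}$ of all local differences. For a constant variance, sparsity thus suggests only that jumps cost between $V^{-1}$ and $V^{-1/D}$.

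In this article, we find the cost. Write $V=n^D$ and $d=D-1$. For a constant variance, the minimax rate is, up to logarithms,
$$
(NV)^{-1/2}+n^{-2P}+n^{-1}\,(n^{d})^{-4P/(4P+d)} .
$$
The last term is the fraction of voxels on a face, multiplied by the nonparametric term in the rate for a quadratic functional on that face (Bickel and Ritov, 1988). For $D\ge2$ it lies strictly between the two values suggested by sparsity. We also obtain the rate for a variance function of any smoothness. The upper bound holds for all $N$. The lower bound holds beyond the point where the error stalls, for a further polynomial factor whose degree is proportional to the number of pieces. Some such restriction is necessary.

The lower bound rests on a geometric identity: a signed combination of the covariances of randomly placed sheets of $D$ different thicknesses is exactly diagonal on the grid. We combine it with the established devices of random signs (Ingster, 1987) and moment matching by duality (Lepski et al., 1999). The estimator joins differencing with the model selection approach to quadratic functionals of Laurent and Massart (2000).

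Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 evaluates them in some examples. Section 5 discusses what remains open. The proofs are in the Supplementary Materials at the end.

## 2 Model and Estimation

We begin with the model, then describe a family of linear spaces that absorb the jumps, and finally define the estimator.

### 2.1 Image response regression with fixed individual deviations

The voxels form the grid $\mathcal S_V=\{1/n,\dots,1\}^D$. We observe
$$
y_i(s)=\sum_{j=1}^Jx_{ij}\beta_j(s)+\alpha_i(s)+\epsilon_i(s),\qquad i=1,\dots,N,\quad s\in\mathcal S_V, \tag{1}
$$
where the errors are independent, with mean zero and variance $\sigma^2(s)$. Each $\beta_j$ and $\alpha_i$ consists of a $P$-smooth background and at most $K$ further $P$-smooth pieces, each supported on a polytope with at most $Q$ sides. The variance is $R$-smooth, and $R=\infty$ means that it is constant. The target is $\sigma^2(s_0)$ at an arbitrary voxel $s_0$. All jumps in the mean of one image lie on at most $H=(J+1)KQ$ hyperplanes.

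### 2.2 Approximation via local contrasts

Take a cubic *window* of side $h$ that contains $s_0$, and let $\ell=nh$ be its side in voxels. Split it into $L^D$ equal *blocks*, where $L$ is a large constant depending on $R$ and $D$. Split each block into cubic *patches* of side $t$, and each patch into *segments* of $q=\lceil P\rceil+1$ consecutive voxels along the first axis. Taking $nt=q2^i$ and $\ell=Lq2^j$ with $j\ge i$ realizes any $1/n\le t\le h\le1$ up to constant factors, so we ignore rounding.

Let $w_j\propto(-1)^j\binom{q-1}{j}$, with $\sum_{j=0}^{q-1}w_j^2=1$. For a segment $b=(s_{b,0},\dots,s_{b,q-1})$, put
$$
(\mathcal Df)_b=\sum_jw_jf(s_{b,j}),\qquad \bar f_b=\sum_jw_j^2f(s_{b,j}).
$$
The map $\mathcal D$ annihilates polynomials of degree less than $P$.

Any $H$ half-spaces divide a block $B$ into at most $2^H$ *cells*. Consider the functions that are polynomials of degree less than $P$ on each intersection of a cell with a patch. Their images under $\mathcal D$ form a linear space $E$. Let $\mathcal E_B$ be the finite family of spaces obtained in this way, $\Pi_E$ the orthogonal projection onto $E$, and $\Pi_E^\perp=I-\Pi_E$. Only patches crossed by a hyperplane contribute to the dimension of $E$.

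### 2.3 Estimation algorithm

In Step 1, we compute the contrasts $z_{i,B}=((\mathcal Dy_i)_b)_{b\subset B}$ for each subject and block.

In Step 2, we compare each subject's residual sum of squares with the value predicted by a candidate variance function $u$, letting each subject choose its own space:
$$
G_B(u)=\frac1N\sum_{i=1}^N\min_{E\in\mathcal E_B}\Big\{\|\Pi_E^\perp z_{i,B}\|^2-\sum_{b\subset B}(\Pi_E^\perp)_{bb}\,\bar u_b\Big\}. \tag{2}
$$

In Step 3, we let $\hat u$ minimize $\max_B|G_B(u)|$ over polynomials of degree less than $R$, or over constants if $R=\infty$. The estimator is $\hat\sigma^2(s_0)=\hat u(s_0)$.

The window size $h$ is given in Theorem 1. The patch size $t$ is the point of $[1/n,h]$ nearest to
$$
t_h=(n^2h)^{-d/(4P+d)} .
$$

## 3 Theory

After fixing the function classes and conditions, we give matching upper and lower bounds and draw their consequences.

### 3.1 Function class

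Fix integers $D,J,K\ge1$ and $Q\ge D+1$, and numbers $P\in(0,\infty)$, $R\in(0,\infty]$ and $C_0\ge2$. The constants $c,C>0$ depend only on these quantities.

**Definition 1 (Hölder class).** The class $\mathcal H^P$ consists of the functions on $\mathbb R^D$ whose partial derivatives of orders $0,\dots,P'=\lceil P\rceil-1$ are bounded by $C_0$, and whose derivatives of order $P'$ are Hölder continuous with exponent $P-P'$ and constant $C_0$. The class $\mathcal H^\infty$ consists of the constants in $[-C_0,C_0]$.

**Definition 2 (Piecewise smooth class).** A *piece* is a function $g\mathbb I_\Omega$, where $g\in\mathcal H^P$ and $\Omega$ is an intersection of at most $Q$ open or closed half-spaces. The class $\mathcal F_K$ consists of the sums of one function in $\mathcal H^P$ and at most $K$ pieces.

This is the piecewise smooth model of Zhang et al. (2020) with $K+1$ bounded components and no restriction on the interaction order.

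### 3.2 Regularity conditions

**Assumption 1.** All $\beta_j$ and $\alpha_i$ belong to $\mathcal F_K$. Moreover, $\sigma^2\in\mathcal H^R$ and $\sigma^2\ge1/C_0$.

**Assumption 2.** The covariates are fixed, with $|x_{ij}|\le C_0$, and the errors are Gaussian.

The estimator uses only the window, so $\sigma^2$ may have jumps elsewhere. The proof of Theorem 1 also applies unchanged to independent, uniformly sub-Gaussian errors.

### 3.3 Error bounds and optimality

Define the minimax risk
$$
\mathcal R(N,V)=\inf_{\tilde\sigma^2}\sup\big[\operatorname E\{\tilde\sigma^2-\sigma^2(s_0)\}^2\big]^{1/2},
$$
where the supremum is over Assumption 1. With $\omega=2Pd/(4P+d)$, put
$$
r_0=(NV)^{-\frac R{2R+D}},\qquad r_{\rm sm}=n^{-2P},\qquad r_{\rm pt}=V^{-\frac R{R+D}},\qquad r_{\rm sh}=n^{-\frac{(1+2\omega)R}{R+1+\omega}} .
$$
The first is the rate for known means. The others are due to smooth backgrounds, isolated points and thin sheets, and do not depend on $N$. Let
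$$
r_*=\max(r_{\rm sm},r_{\rm pt},r_{\rm sh}),\qquad N_*=V^{-1}r_*^{-2-D/R},
$$
so that $r_0=r_*$ at $N=N_*$. For $R=\infty$, these exponents are read as limits.

**Theorem 1.** *Take $h=\max(r_0,r_{\rm pt},r_{\rm sh})^{1/R}$, which is $1$ if $R=\infty$. Under Assumptions 1 and 2, for sufficiently large $V$ and every $N\ge1$,*
$$
\big[\operatorname E\{\hat\sigma^2(s_0)-\sigma^2(s_0)\}^2\big]^{1/2}\le C\{r_0+r_{\rm sm}+(r_{\rm pt}+r_{\rm sh})\log V\}.
$$

**Theorem 2.** *For sufficiently large $V$ and*
$$
1\le N\le(1+N_*)\,n^{KR/(R+D)}, \tag{3}
$$
*we have*
$$
\mathcal R(N,V)\ge c\{r_0+r_{\rm sm}+(r_{\rm pt}+r_{\rm sh})(\log V)^{-2}\}.
$$
*This remains true if all $\beta_j$ are known to vanish.*

The minimax rate on the range (3) is therefore $r_0+r_*$, up to logarithms. The unknown means cost essentially nothing while $N\le N_*$. After that, multiplying the number of subjects by as much as $n^{KR/(R+D)}$ gains at most a logarithmic factor. One piece per subject suffices for this plateau, and any polynomial growth of $N$ in $V$ satisfies (3) when $K$ is large enough.

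For $D\ge2$, comparing exponents shows that $r_{\rm sh}>r_{\rm pt}$ exactly when $R>2PD/(D-1)$. For $D=1$ the two coincide. The term $r_{\rm pt}$ is a local form of the known rate for sparse means. We know of no earlier counterpart of $r_{\rm sh}$.

**Corollary 3.** *For one image, $\mathcal R(1,V)\asymp V^{-R/(2R+D)}+V^{-2P/D}$.*

This is the rate of Wang et al. (2008) and Cai et al. (2009), with no logarithmic loss. Jumps are thus free for one image, and their cost appears only when images are pooled.

**Corollary 4.** *If $R=P$, then $N_*=V^{P/(P+D)}$. On the range (3), $\mathcal R(N,V)$ equals $(NV)^{-P/(2P+D)}+V^{-P/(P+D)}$ up to logarithmic factors.*

Equal smoothness is the setting of Zhang et al. (2020). Theorem 1 is uniform in $s_0$, so for a smooth variance it also bounds their voxel-averaged loss. It removes their term $N^{-1/2}$, and lowers the level reached for large $N$ from $V^{-P/(2P+D)}$ to $V^{-P/(P+D)}$.

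**Corollary 5.** *If the variance is constant, then on the range (3), $\mathcal R(N,V)$ equals*
$$
(NV)^{-1/2}+n^{-2P}+n^{-1-4Pd/(4P+d)}
$$
*up to logarithmic factors. If in addition $D=2$ and $P\ge1$, then $N_*=V^{4P/(4P+1)}$.*

The exponent $4P/(4P+d)$ is normally visible only for rough functions, because a root-sample-size term hides it when $P>d/4$. Here it governs the plateau for all large $P$.

Finally, the restriction on $N$ cannot be dropped.

**Proposition 6.** *If the variance is constant, $V$ is sufficiently large and $N\ge n^{4P(DH+2)}$, then $\mathcal R(N,V)\le Cn^{-2P}$.*

Since $H$ is proportional to $K$, a plateau caused by jumps ends, for constant variance, when $\log N/\log V$ is of order $K$.

## 4 Examples

Table 1 evaluates the plateau for planar and volumetric images.

*Table 1: Level $r_*$ and onset $N_*$ of the plateau.*

| $D$ | $P$ | $R$ | Dominant term | $r_*$ | $N_*$ |
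|---|---|---|---|---|---|
| 2 | 1 | $\infty$ | sheets | $V^{-9/10}$ | $V^{4/5}$ |
| 2 | 2 | $\infty$ | sheets | $V^{-17/18}$ | $V^{8/9}$ |
| 3 | 1 | $\infty$ | background | $V^{-2/3}$ | $V^{1/3}$ |
| 3 | 2 | $\infty$ | sheets | $V^{-13/15}$ | $V^{11/15}$ |
| 3 | 1 | 1 | points | $V^{-1/4}$ | $V^{1/4}$ |
| 3 | 2 | 2 | points | $V^{-2/5}$ | $V^{2/5}$ |

In the fourth row, smooth deviations alone would permit the parametric rate up to $N=V^{5/3}$. For the $61\times73\times61$ images of Zhang et al. (2020), the last row gives $N_*\approx150$, against 821 and 1991 subjects in their two studies. This comparison ignores constants and is only indicative.

## 5 Discussion

Treating individual deviations as fixed piecewise smooth functions limits what additional subjects reveal about the noise. We have located the onset and the level of this limit. The sheet term does not depend on allowing thin polytopes. A sheet is the difference of two pieces supported on half-spaces, so its construction also works with such pieces alone, with $K\ge2$ replaced by $\lfloor K/2\rfloor$.

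Several questions remain. We have not determined the logarithmic factors, nor the rate beyond the range (3). For finite $R$, the lower bound concerns pointwise loss, and the voxel-averaged risk may be smaller. The estimator uses $P$, $R$ and $H$, and searches a family of spaces that is polynomial in $V$ but too large for practice. A fast adaptive version would be useful.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

Cai, T. T., Levine, M., and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.*, 100:126–136.

Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 49:1347–1377.

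Cunen, C. and Hjort, N. L. (2026). Variance estimators robust against jumps and fluctuations. arXiv:2611.41092.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Hao, N., Niu, Y. S., and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Ingster, Y. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 31:333–337.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

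Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.*, 17:722–740.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.*, 27:299–337.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48:3589–3618.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36:646–664.

Zhang, D., Li, L., Sripada, C., and Kang, J. (2020). Image response regression via deep neural networks. arXiv:2006.09911.

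Zhu, H., Fan, J., and Kong, L. (2014). Spatially varying coefficient model for neuroimaging data with jump discontinuities. *J. Amer. Statist. Assoc.*, 109:1084–1098.

## Supplementary Materials

Throughout, $V$ is large and $\ell=nh$. The definition of $t_h$ gives
$$
t_h^{4P}(nt_h)^d\ell^d=1,\qquad S(h):=\frac{t_h^{2P}}{\ell}=\frac{(h/t_h)^{d/2}}{\ell^{D}}=n^{-1-2\omega}h^{-1-\omega}. \tag{S1}
$$
The functions $(N\ell^D)^{-1/2}$, $\ell^{-D}$ and $S(h)$ decrease in $h$. Their values where they cross $h^R$, or at $h=1$ if $R=\infty$, are $r_0$, $r_{\rm pt}$ and $r_{\rm sh}$ respectively.

### S.1 Proof of Theorem 1

Fix a block $B$ and write $z_{i,B}=\mu_i+e_i$, where $\mu_i=\operatorname Ez_{i,B}$. Since segments are disjoint, $e_i$ has independent coordinates. Its covariance is $\Sigma=\operatorname{diag}(\overline{\sigma^2}_b)$.

**Lemma S1.** *We have $|\mathcal E_B|\le V^C$, and every $E\in\mathcal E_B$ has dimension at most $M=C(h/t)^d$. For each $i$,*
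$$
\min_{E\in\mathcal E_B}\|\Pi_E^\perp\mu_i\|^2\le C(\ell^Dn^{-2P}+\ell^dt^{2P}).
$$

*Proof.* By Sauer's lemma, half-spaces cut at most $(V+1)^{D+1}$ subsets from $V$ points. This bounds $|\mathcal E_B|$.

Given a hyperplane, consider the axis along which its normal has the largest absolute entry. The hyperplane meets a bounded number of patches in each column parallel to that axis, and hence $O((h/t)^d)$ patches in all. Each of these contributes a bounded amount to $\dim E$. A patch met by no hyperplane contributes nothing, because $\mathcal D$ annihilates its polynomial.

Now take the half-spaces that define the pieces of $\beta_1,\dots,\beta_J,\alpha_i$. On each cell, the mean of $y_i$ agrees with a function in $C\mathcal H^P$. Replace that function by a Taylor polynomial on each patch, and call the result $f$. Then $\mathcal Df\in E$, and $|(\mu_i-\mathcal Df)_b|\le Ct^P$ for every segment $b$.

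If $b$ lies in one cell, then $(\mathcal Df)_b=0$, and a Taylor expansion along $b$ gives $|\mu_{ib}|\le Cn^{-P}$. The indicator of a half-space changes at most once along a line, so at most $H\ell^d$ segments meet two cells. Summing over segments finishes the proof. ∎

**Lemma S2.**
$$
\{\operatorname EG_B(\sigma^2)^2\}^{1/2}\le C\big\{(\ell^D/N)^{1/2}+\ell^Dn^{-2P}+\ell^dt^{2P}+(h/t)^{d/2}\log V\big\}.
$$

*Proof.* At $u=\sigma^2$, the $i$th summand in (2) equals $\|e_i\|^2-\operatorname{tr}\Sigma+T_i$, where
$$
T_i=\min_E\big\{\|\Pi_E^\perp\mu_i\|^2+2\langle\Pi_E^\perp\mu_i,e_i\rangle-\|\Pi_Ee_i\|^2+\operatorname{tr}(\Pi_E\Sigma)\big\}.
$$
The variables $\|e_i\|^2-\operatorname{tr}\Sigma$ are independent and centered, with variance at most $C\ell^D$. Their average gives the first term. With the convention $0/0=0$, put
$$
X_i=\max_E\frac{|\langle\Pi_E^\perp\mu_i,e_i\rangle|}{\|\Pi_E^\perp\mu_i\|},\qquad Y_i=\max_E\big|\|\Pi_Ee_i\|^2-\operatorname{tr}(\Pi_E\Sigma)\big|.
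$$
The inequality $2ax\le a^2+x^2$ gives
$$
-X_i^2-Y_i\le T_i\le2\min_E\|\Pi_E^\perp\mu_i\|^2+X_i^2+Y_i .
$$
Each variable in the first maximum exceeds $x$ with probability at most $2e^{-cx^2}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each variable in the second does so with probability at most $2e^{-c\min(x^2/M,\,x)}$. A union bound over $V^C$ spaces gives $\operatorname EX_i^4\le C\log^2V$ and $\operatorname EY_i^2\le CM\log^2V$. Lemma S1 and Minkowski's inequality complete the proof. ∎

Let $\|\cdot\|_\infty$ be the supremum norm on the window. The diagonal entries of $\Pi_E$ are nonnegative and sum to at most $M$. Hence, for any functions $u,u'$,
$$
\Big|G_B(u)-G_B(u')+\sum_{b\subset B}(\bar u_b-\bar u'_b)\Big|\le M\|u-u'\|_\infty. \tag{S2}
$$
A polynomial $p$ of bounded degree satisfies $\|\nabla p\|_\infty\le C\|p\|_\infty/h$. For a large enough constant $L$, there is therefore a block on which $p$ has one sign and $|p|\ge\|p\|_\infty/2$. This gives
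$$
\max_B\Big|\sum_{b\subset B}\bar p_b\Big|\ge c\ell^D\|p\|_\infty .
$$
Since $M\le C\ell^{D-1}$, it follows from (S2) that, for large $\ell$ and polynomials $u,u'$ as in Step 3,
$$
c\ell^D\|u-u'\|_\infty\le\max_B|G_B(u)-G_B(u')|. \tag{S3}
$$
In particular, the continuous criterion in Step 3 is coercive and has a measurable minimizer.

Let $u^*$ be the Taylor polynomial of $\sigma^2$ at $s_0$. Then $\|u^*-\sigma^2\|_\infty\le Ch^R$, where this term is zero if $R=\infty$. By (S3), the definition of $\hat u$, and (S2),
$$
c\ell^D|\hat u(s_0)-\sigma^2(s_0)|\le2\max_B|G_B(u^*)|\le2\max_B|G_B(\sigma^2)|+C\ell^Dh^R .
$$
It remains to bound the quantities $\ell^dt^{2P}$ and $(h/t)^{d/2}$ in Lemma S2.

- If $t=t_h$, both equal $\ell^DS(h)$.
- If $t=h<t_h$, the first is at most $\ell^DS(h)$ and the second is $1$.
- If $t=1/n>t_h$, the first is at most $\ell^Dn^{-2P}$ and the second is at most $\ell^DS(h)$.

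There are boundedly many blocks. Thus, for any $h\le1$ with $\ell$ large,
$$
\big[\operatorname E\{\hat\sigma^2(s_0)-\sigma^2(s_0)\}^2\big]^{1/2}\le C\big[h^R+(N\ell^D)^{-1/2}+n^{-2P}+\{\ell^{-D}+S(h)\}\log V\big]. \tag{S4}
$$
The $h$ of Theorem 1 has $\ell\ge n^{R/(R+D)}\to\infty$, and it is the largest of the three crossing points described after (S1). The theorem follows. ∎

### S.2 A masking lemma

The next lemma turns an identity between second moments into indistinguishability, using at most $K$ pieces per subject. Let $\Theta\subset\mathbb R^V$ be the set of restrictions of pieces to the grid. It is bounded, and closed under multiplication by scalars in $[-1,1]$.

**Lemma S3.** *Let $\nu_+,\nu_-$ be positive measures on $\Theta$, invariant under $\theta\mapsto-\theta$. Suppose that $\bar\nu=\nu_++\nu_-$ has mass at most one, and that, with $\nu=\nu_+-\nu_-$,*
$$
\int\theta\theta^\top d\nu=\operatorname{diag}(\delta),\quad\delta\in[0,1]^V,\qquad\iint\big(e^{2K\langle\theta,\theta'\rangle}-1\big)\,d\bar\nu\,d\bar\nu\le\varepsilon\le1 .
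$$
*Let $k\ge3$ be an integer and $\kappa=1/(8k^2)$. Then there are probability measures $\pi_0,\pi_1$ on sums of at most $K$ elements of $\Theta$ such that*
$$
\chi^2\big(\pi_1*\mathcal N(0,I+\kappa\operatorname{diag}\delta)\,\big\|\,\pi_0*\mathcal N(0,I)\big)\le C\big(\kappa^2\|\delta\|_2^2\,\varepsilon^K+4^{-k}\big).
$$

*Proof. Step 1: norms.* For a power series $f(\xi)=\sum_pf_p\xi^p$, indexed by multi-indices $p$, let $\|f\|_{(\rho)}^2=\sum_pp!\,\rho^{|p|}f_p^2$. If $f$ is the Laplace transform of a signed measure $\pi$, and $\gamma$ is the standard normal density, then
$$
\|f\|_{(\rho)}^2=\iint e^{\rho\langle\theta,\theta'\rangle}d\pi\,d\pi,\qquad\|f\|_{(1)}^2=\int\frac{(\pi*\gamma)^2}{\gamma}. \tag{S5}
$$
The first identity follows by expanding the exponential, and it holds degree by degree. The second follows from $\int\gamma(y-\theta)\gamma(y-\theta')/\gamma(y)\,dy=e^{\langle\theta,\theta'\rangle}$. Fubini's theorem applies to boundedly supported measures. For $\rho=1$, it also applies to their convolutions with Gaussian laws having diagonal covariance at most $I/2$.

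The Cauchy–Schwarz inequality and the identity $\sum_{p_1+\dots+p_j=p}\prod_i(p_i!)^{-1}=j^{|p|}/p!$ give
$$
\|f_1\cdots f_j\|_{(\rho)}\le\prod_{i=1}^j\|f_i\|_{(j\rho)}. \tag{S6}
$$

*Step 2: removing higher moments.* By the extremal property of the Chebyshev polynomial $T_{k-1}$, a polynomial of degree less than $k$ that is bounded by one on $[k^{-2},1]$ has absolute value at zero at most
$$
T_{k-1}\Big(\frac{k^2+1}{k^2-1}\Big)=\cosh\Big\{(k-1)\log\frac{k+1}{k-1}\Big\}\le\cosh2<4 .
$$
The Hahn–Banach and Riesz theorems yield a signed measure $\eta=\eta_+-\eta_-$ on $[k^{-2},1]$, of total variation at most $4$, such that $\int x^jd\eta=\mathbb I\{j=0\}$ for $0\le j<k$.

Let $\lambda_0$ and $\lambda_1$ be the images under $(x,\theta)\mapsto\sqrt x\,\theta$ of
$$
\kappa x^{-1}(\eta_+\otimes\nu_++\eta_-\otimes\nu_-)\quad\text{and}\quad\kappa x^{-1}(\eta_+\otimes\nu_-+\eta_-\otimes\nu_+).
$$
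These are symmetric positive measures on $\Theta$, with masses $|\lambda_i|\le4\kappa k^2=1/2$. Put
$$
A_i(\xi)=\int(e^{\langle\xi,\theta\rangle}-1)\,d\lambda_i,\qquad\Gamma(\xi)=\frac\kappa2\sum_v\delta_v\xi_v^2,\qquad\Delta=A_0-A_1-\Gamma .
$$
Only positive even degrees occur. The part of $A_0-A_1$ of degree $2j$ is
$$
\frac{\kappa}{(2j)!}\int x^{j-1}d\eta\int\langle\xi,\theta\rangle^{2j}d\nu .
$$
It equals $\Gamma$ for $j=1$ and vanishes for $2\le j\le k$. By (S5), the part of degree $2j$ of each of $A_0$, $A_1$ and $A_0-A_1$ has squared $(\rho)$-norm at most
$$
16\kappa^2\frac{\rho^{2j}}{(2j)!}\iint\langle\theta,\theta'\rangle^{2j}d\bar\nu\,d\bar\nu .
$$
Summing over $j$ gives
$$
\max\big(\|A_0\|_{(2K)},\|A_1\|_{(2K)},\|\Gamma\|_{(2K)}\big)\le4\kappa\sqrt\varepsilon,\qquad\|\Delta\|_{(K)}\le2^{-k}. \tag{S7}
$$
Directly from the definition, $\|\Gamma\|_{(\rho)}=\rho\kappa\|\delta\|_2/\sqrt2$.

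*Step 3: the priors.* Let $\exp_r(x)=\sum_{j=0}^rx^j/j!$, and define
$$
\pi_i=\sum_{j=0}^K\exp_{K-j}(-|\lambda_i|)\,\frac{\lambda_i^{*j}}{j!}.
$$
Since $\exp_r(-x)\ge1/2$ on $[0,1/2]$, the measure $\pi_i$ is positive and has an atom of mass at least $1/2$ at zero. It is carried by sums of at most $K$ elements of $\Theta$. By the binomial theorem, its Laplace transform is $\exp_K(A_i)$, so its total mass is one. The atom gives $\pi_0*\gamma\ge\gamma/2$. By (S5), the divergence in the lemma is therefore at most
$$
2\,\|\exp_K(A_0)-\exp_K(A_1)e^\Gamma\|_{(1)}^2 .
$$

*Step 4: comparison.* The difference $\exp_K(A_0)-\exp_K(A_1+\Gamma)$ is a sum of boundedly many products of at most $K$ factors. In each product, one factor is $\Delta$ and the others are $A_0$ or $A_1+\Gamma$. By (S6) and (S7), its $(1)$-norm is at most $C2^{-k}$. Next,
$$
\exp_K(A_1)e^\Gamma-\exp_K(A_1+\Gamma)=\sum_{j=0}^K\ \sum_{l>K-j}\frac{A_1^j\,\Gamma^l}{j!\,l!}.
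$$
Using (S6) twice, together with $l^l/l!\le e^l$, we get
$$
\frac{\|A_1^j\Gamma^l\|_{(1)}}{l!}\le\frac{\|A_1^j\|_{(2)}\|\Gamma^l\|_{(2)}}{l!}\le\|A_1\|_{(2K)}^j\big(2e\|\Gamma\|_{(1)}\big)^l .
$$
Here $2e\|\Gamma\|_{(1)}\le8e\kappa<1/2$, and every term has $l\ge1$ and $j+l\ge K+1$. By (S7), the double sum has norm at most $C\|\Gamma\|_{(1)}\varepsilon^{K/2}$. Adding the two bounds proves the lemma. ∎

### S.3 Proof of Theorem 2

Set all $\beta_j=0$. We use Le Cam's method in the following form. Suppose two priors on the parameter class give $\sigma^2(s_0)$ two fixed values a distance $r$ apart, and the resulting laws of the data have total variation distance at most $1/2$. Then $\mathcal R(N,V)\ge r/4$. Since $r_*\ge r_{\rm pt}$, we have $N_*\le V$, so (3) implies $N\le V^C$.

Fix a smooth $\psi_0:\mathbb R^D\to[0,1]$ supported in $[-1,1]^D$, with $\psi_0(0)=1$. Given $h$, put $\psi(s)=\psi_0((s-s_0)/h)$. If $R=\infty$, take $h=1$ and $\psi\equiv1$ instead. Let $W$ be the set of voxels within distance $h$ of $s_0$ in the maximum norm, so that $|W|\asymp\ell^D$ when $\ell\ge1$. For $0<r\le1$ and $h=r^{1/R}$, the function $1+cr\psi^2$ is an admissible variance for all small $c$.

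**Known means.** Take $h=r_0^{1/R}$ and $\alpha_i=0$, and compare the variances $1$ and $1+cr_0\psi^2$. If $\ell\ge1$, the Kullback–Leibler divergence is at most $Cc^2N\ell^Dr_0^2=Cc^2$. Pinsker's inequality then gives $\mathcal R\ge cr_0$. If $\ell<1$, then $r_0<n^{-R}\le r_{\rm pt}/\log^2V$, so the term $r_0$ is covered by the cases below.

**Smooth backgrounds.** This case follows Wang et al. (2008). For fixed $k$, Gauss quadrature gives a finitely supported law with the same first $2k-1$ moments as $\mathcal N(0,1)$. Draw $\zeta_{iv}$ independently from it, let $a=cn^{-P}$, and put
$$
\alpha_i(s)=a\sum_{s_v\in\mathcal S_V}\zeta_{iv}\,\psi_0(2n(s-s_v)).
$$
For small $c$, this function belongs to $\mathcal H^P$. Compare this prior and variance $1$ with $\alpha_i=0$ and variance $1+a^2$. By (S5) and the Cauchy–Schwarz inequality, the total variation distance for one observation is at most $Ca^{2k}$. For all the data it is at most $CNVa^{2k}$, which tends to zero for a large fixed $k$. Hence $\mathcal R\ge cr_{\rm sm}$.

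It remains to prove $\mathcal R\ge cr_*/\log^2V$ when $r_*>r_{\rm sm}$. Take $h=r_*^{1/R}$, so that $\ell\ge n^{R/(R+D)}$ and $N_*=(\ell^Dr_*^2)^{-1}$. In each of the next two cases, we show that $N_*\ge1$ and verify the hypotheses of Lemma S3 with
$$
\delta_v=\delta_*\psi(s_v)^2,\qquad\delta_*\asymp r_*,\qquad\varepsilon\le C/\ell. \tag{S8}
$$

**Isolated points.** Suppose $r_*=r_{\rm pt}$. Then $r_*=\ell^{-D}$ and $N_*=\ell^D\ge1$. Choose a uniform voxel $s_v\in W$, give it the value $\pm\psi(s_v)$ with a fair sign, and set all other voxels to zero. The resulting vector belongs to $\Theta$, because a small simplex isolates $s_v$. Let $\nu_+$ be its law and $\nu_-=0$. Then (S8) holds with $\delta_*=1/|W|$ and $\varepsilon=e^{2K}/|W|$.

**Thin sheets.** Suppose $r_*=r_{\rm sh}>\max(r_{\rm sm},r_{\rm pt})$, which forces $d\ge1$. Take $t=t_h$, and note that $r_*=S(h)$. By (S1), the inequality $r_*>n^{-2P}$ gives $t>1/n$, and $r_*>r_{\rm pt}\ge\ell^{-D}$ gives $t<h$. Also $N_*=\ell(nt)^d\ge1$.

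*The sheets.* Use the coordinates $m=n(s-s_0)$, which are integers at the voxels. Draw $a$ uniformly from $[0,1]^d$. Independently, draw $U$ uniformly from $[-\ell',\ell']$, where $\ell'=D\ell+1$. For $0<\tau\le1$, define
$$
\Lambda(m)=m_D-\sum_{j=1}^da_jm_j,\qquad\Omega_\tau=\{m:0\le\Lambda(m)-U<\tau\}.
$$
The sheet $\Omega_\tau$ is an intersection of two half-spaces. It contains at most one voxel on each line parallel to the last axis. Since $|\Lambda|\le D\ell$ on $W$, integrating over $U$ gives, for $m,m'\in W$,
$$
\Pr(m,m'\in\Omega_\tau)=\frac{1}{2\ell'}\operatorname E\big(\tau-|\Lambda(m-m')|\big)_+ . \tag{S9}
$$

If $m=m'$, this equals $\tau/(2\ell')$. If the two voxels differ only in the last coordinate, it is zero. Otherwise, $\Lambda(m-m')$ is an integer plus a sum of between $1$ and $d$ independent variables, each uniform on an interval with integer endpoints. Its density is then a polynomial of degree at most $d-1$ on each of $(-1,0)$ and $(0,1)$. Since
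$$
\int_0^\tau(\tau-x)x^i\,dx=\frac{\tau^{i+2}}{(i+1)(i+2)},
$$
the probability (S9) is in this case a linear combination of $\tau^2,\dots,\tau^D$.

Let $\tau_j=j/D$. By Vandermonde's determinant, there are constants $c_1,\dots,c_D$ with $\sum_jc_j\tau_j^i=\mathbb I\{i=1\}$ for $1\le i\le D$. We obtain the exact identity
$$
\sum_{j=1}^Dc_j\Pr(m,m'\in\Omega_{\tau_j})=\frac{\mathbb I\{m=m'\}}{2\ell'},\qquad m,m'\in W. \tag{S10}
$$

*The heights.* Take a smooth $\phi$ supported in $[-1,1]^D$ with $\sum_{p\in\mathbb Z^D}\phi(\cdot-p)^2\equiv1$. With independent fair signs $\zeta_p$, independent of the sheet, put
$$
g(s)=c_0\,t^P\psi(s)\sum_p\zeta_p\,\phi(s/t-p).
$$
Because $t\le h\le1$, we have $g\in\mathcal H^P$ for a small constant $c_0$. Moreover, $\operatorname Eg(s)^2=c_0^2t^{2P}\psi(s)^2$.

Let $\nu_j$ be the law of $g\mathbb I_{\Omega_{\tau_j}}$ on the grid, and let $\nu_\pm=\sum_j(c_j)_\pm\nu_j/\sum_j|c_j|$. By independence and (S10), the matrix $\int\theta\theta^\top d\nu$ is diagonal. Its entries have the form in (S8), with $\delta_*\asymp t^{2P}/\ell=r_*$.

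*The overlap.* Draw $\theta,\theta'$ independently from $\bar\nu$, and let $Z$ be the number of voxels of $W$ that lie in both sheets. Then $Z\le C\ell^d$, and
$$
\operatorname EZ\le|W|/(2\ell')^2\le C\ell^{d-1}.
$$
Condition on both sheets and on the signs of $\theta'$. We can write $\langle\theta,\theta'\rangle=\sum_p\zeta_pu_p$ with $|u_p|\le Ct^{2P}Z_p$, where $Z_p$ counts those of the $Z$ voxels that lie in the support of $\phi(\cdot/t-p)$. Since $nt\ge1$, we have $Z_p\le C(nt)^d$. Also $\sum_pZ_p\le CZ$. By (S1),
$$
\sum_pu_p^2\le Ct^{4P}(nt)^dZ=CZ/\ell^d\le C .
$$
Using $\cosh x\le e^{x^2/2}$, we conclude that
$$
\operatorname Ee^{2K\langle\theta,\theta'\rangle}-1\le\operatorname Ee^{CZ/\ell^d}-1\le C\operatorname EZ/\ell^d\le C/\ell .
$$
This proves (S8).

**Conclusion.** Apply Lemma S3 with $k=\lceil\log(NV)\rceil\asymp\log V$. Under the first hypothesis, draw the deviations independently from $\pi_0$ and use the variance $1$. Under the second, draw them independently from $\pi_1$ and use the variance $1+\kappa\delta_*\psi^2$, which is admissible because $\kappa\to0$. Every draw is the restriction of a function in $\mathcal F_K$.

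By (S8), $\|\delta\|_2^2\le C/N_*$. By (3) and $N_*\ge1$, we have $N\le2N_*\ell^K$. The divergence for one subject therefore satisfies
$$
N\chi^2\le C(\kappa^2+N4^{-k})\longrightarrow0 .
$$
The divergence for all subjects is $(1+\chi^2)^N-1$, which also tends to zero. Le Cam's method gives $\mathcal R\ge\kappa\delta_*/4\ge cr_*/\log^2V$. ∎

### S.4 Proofs of Corollaries 3–5

For Corollary 3, the lower bound is Theorem 2 with $N=1$. For the upper bound, use (S4) with $h=V^{-1/(2R+D)}$, so that $\ell$ is a positive power of $n$. By (S1), $S(h)\le n^{-2P}/\ell$ if $t_h\le1/n$, and $S(h)\le\ell^{-(D+1)/2}$ otherwise. In either case,
$$
\{\ell^{-D}+S(h)\}\log V\le C(\ell^{-D/2}+n^{-2P}).
$$

For Corollary 4, $R=P$ gives $r_{\rm sh}\le r_{\rm pt}$ and $r_{\rm sm}\le r_{\rm pt}$. For Corollary 5, $2\omega\le d$ gives $r_{\rm pt}\le r_{\rm sh}$. If $D=2$ and $P\ge1$, then $1+2\omega<2\le2P$, so $N_*=n^{4\omega}=V^{4P/(4P+1)}$. Both corollaries now follow from Theorems 1 and 2. ∎

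### S.5 Proof of Proposition 6

We adapt the smallest-root estimator of Lindsay (1989). Let $G=DH+1$, and choose $G$ interior points of $[0,1]^D$, no $D+1$ of which lie on a hyperplane. By continuity of determinants, there are disjoint small balls around these points, no $D+1$ of which meet a common hyperplane. For large $n$, choose one segment in each ball. Let $z_{i1},\dots,z_{iG}$ be the contrasts of subject $i$ on these segments, with means $\mu_{ij}$.

The $H$ hyperplanes of a subject meet at most $DH$ of the segments. Hence $\min_j\mu_{ij}^2\le a:=Cn^{-2P}$ for every $i$. Put
$$
F(u)=\frac1N\sum_i\prod_{j=1}^G(z_{ij}^2-u),\qquad f(x)=\frac1N\sum_i\prod_{j=1}^G(\mu_{ij}^2+x).
$$
By independence, $\operatorname EF(u)=f(\sigma^2-u)$, and each coefficient of $F$ has variance at most $C/N$. By Chebyshev's inequality,
$$
\sup_{-1\le u\le C_0}|F(u)-f(\sigma^2-u)|\le a^G/24 \tag{S11}
$$
except on an event of probability at most $C/(Na^{2G})\le Ca^2$.

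For $x\ge a$ we have $f(x)\ge a^G$. The smallest factor in each product gives $f(a)\le\frac23f(2a)$. For $x\ge6Ga$,
$$
f(x)\ge\{x/(x+a)\}^Gf(x+a)\ge\tfrac56f(x+a).
$$
Thus $f(x)-\frac34f(x+a)$ is at most $-a^G/12$ at $x=a$, and at least $a^G/12$ for $x\ge6Ga$.

Let $\tilde\sigma^2$ be the smallest $u\in[0,C_0]$ with $F(u)\le\frac34F(u-a)$, or $C_0$ if there is none. On the event (S11), we have $\sigma^2-6Ga\le\tilde\sigma^2\le\sigma^2-a$. Off this event, the error is at most $C_0$. Hence $\operatorname E(\tilde\sigma^2-\sigma^2)^2\le Ca^2$. ∎
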